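# The Best Order of an All-Pole Disturbance Observer

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

*This paper asks which order and which coefficients give the all-pole filter of a disturbance observer (DOB) its largest bandwidth. Bandwidth is measured by the velocity constant of the nominal inner loop. The loop must respect a peak bound, and the filter gain must be at most $\delta$ above a given frequency. For every order, the largest bandwidth is found exactly when the co-sensitivity peak is bounded, and within a factor $1+O(\delta)$ when the sensitivity peak is bounded. The designs that achieve these values are explicit. If the order is free, the largest bandwidth decays like $1/\log(1/\delta)$, and the sharp constant contains the Laplace limit $0.6627\ldots$ For small $\delta$, the best of these designs has even order, within two of an explicit number that grows by one per 10.4 dB of attenuation. Finally, when a sensitivity bound must hold over a whole range of time-delay or real right half plane zeros, starting from zero lag, no order admits more bandwidth than the first.*

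## 1. INTRODUCTION

A DOB reconstructs disturbances by passing the mismatch between a plant and its nominal model through a low pass filter (LPF) [1-3]. Sariyildiz and Ohnishi [1] studied the general all-pole LPF of order $n$. They argued that a higher order uses the bandwidth more effectively but tightens the robustness constraints, and they derived necessary conditions from the Bode and Poisson integrals. This trade-off raises a question that their analysis does not address: *which order is best, and how much bandwidth does it give?*

The integral formulas cannot decide this, because they do not use the fact that the LPF has no zeros. Suppose that the sensitivity is at most $\alpha$ below $\omega_\beta$ and at most $M$ everywhere, and that the loop gain is at most $\delta$ above $\omega_\gamma$. The bound of [1, Eq. (22)] for $n\ge2$ is then

$$\frac{\omega_\beta}{\omega_\gamma}\le\frac{\log M+3\delta/(2n-2)}{\log M+\log(1/\alpha)}.\tag{1}$$

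For small $\delta$, it hardly depends on the order or on $\delta$.

Other work fixes the filter shape or optimizes numerically. Robust stability at high bandwidth is analyzed in [4]. Numerical DOB designs are given in [5,6], and numerical sensitivity shaping with a degree constraint in [7]. Kim and Chen [8] globally optimize the time constant of a filter of prescribed shape under parametric uncertainty. The sensitivity peak of the binomial filter of each order is computed in [9].

The closest mathematical results belong to network theory. Darlington [10] showed how to realize an insertion loss function by a lossless network. Cohn [11] found that equal elements approximately minimize the loss of a ladder with prescribed stopband attenuation, by keeping only the leading high-frequency term (see also [12]). Both ideas are used below. An extremal problem for products of positive shear matrices is treated in [13]. The shears of an LC ladder have opposite signs, and the submultiplicative estimate used there would give the constant $1$ in place of the sharp constant $0.6627\ldots$

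In this paper, the optimization is carried out over all coefficients and all orders. The main step is an exact solution of the ladder problem at a finite frequency, which to my knowledge is also new in network theory. It gives the bandwidth limit of each order (Theorem 2) and the best order (Theorem 3). It also shows that, for fixed $M$, the supremum over all orders of the ratio in (1) is

$$0.6627\ldots\times\Big(M-\frac1M\Big)\,\frac{\alpha\,(1+O(\alpha^2))}{\log(1/\delta)+O(1)}\qquad(\alpha,\delta\to0).\tag{2}$$

Section 2 states the design problem and puts it in ladder form. Section 3 derives the constraints. Section 4 gives an example, and Section 5 concludes.

## 2. DISTURBANCE OBSERVER AND ITS LADDER FORM

As in [1], the LPF is

$$Q(s)=\frac{g_0}{s^n+g_{n-1}s^{n-1}+\dots+g_1s+g_0}=\frac1{D(s)},\qquad n\ge1,\tag{3}$$

where $D$ is real and Hurwitz. When the plant equals its minimum-phase nominal model, the open-loop, sensitivity and co-sensitivity functions of the inner loop are

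$$L=\frac{Q}{1-Q},\qquad S=1-Q,\qquad T=Q.$$

The *bandwidth* is defined as $b=1/D'(0)$, so that $S(s)=s/b+O(s^2)$. It is the cut-off frequency if $n=1$, and $g_0/g_1$ otherwise. Theorem 4 relates it to $\omega_\beta$.

Fix $M>1$ and one of the following robustness specifications, with its constant $d$:

- **(S)** $\|S\|_\infty\le M$, with $d=1/M$;
- **(T)** $\|T\|_\infty\le M$, with $d=0$.

A filter (3) that meets the chosen specification is called *admissible*. Put

$$\kappa=M-d,\qquad \mu=M+\sqrt{M^2-1},\qquad E(s)=\kappa D(s)+d.\tag{4}$$

Then $E(0)=M$ and $E'(0)=\kappa/b$. Constants in $O(\cdot)$ depend only on $M$.

*Lemma 1:* Let $D$ be a nonconstant real polynomial with $D(0)=1$. Then $1/D$ is admissible if and only if $|E(s)|\ge1$ for $\operatorname{Re}s\ge0$.

*Proof:* In case (T), $E=M/Q$. In case (S), expansion gives

$$|E|^2-1=\frac{\kappa}{M}\left(M^2|D|^2-|D-1|^2\right).$$

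So $|E(s)|\ge1$ holds exactly when $D(s)\neq0$ and the specified function has modulus at most $M$ at $s$. The maximum principle completes the proof. ∎

Let us define

$$C(y)=\begin{pmatrix}y&1\\1&0\end{pmatrix},\qquad J(y)=\begin{pmatrix}y&-1\\1&0\end{pmatrix},\qquad \Lambda(r)=\begin{pmatrix}r^{-1/2}&0\\0&r^{1/2}\end{pmatrix},\qquad \mathbf 1=\begin{pmatrix}1\\1\end{pmatrix}.$$

A *ladder* consists of elements $x_1,\dots,x_m\ge0$ and terminations $r_1,r_2\in\{\mu,1/\mu\}$, where $r_1=r_2$ for even $m$ and $r_1r_2=1$ for odd $m$. Its polynomial is

$$E(s)=\tfrac12\,\mathbf 1^{\mathsf T}\Lambda(r_2)\,C(x_ms)\cdots C(x_1s)\,\Lambda(r_1)\mathbf 1.\tag{5}$$

Zero elements can be removed without changing $E$ or $\sum x_k$, because

$$C(y)C(0)C(y')=C(y+y'),\qquad C(0)\Lambda(r)\mathbf 1=\Lambda(1/r)\mathbf 1.$$

Expression (5) is affine in each element. Setting all but at most two elements to zero therefore gives

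$$E(0)=M,\qquad E'(0)=\frac12\sum_k x_k,\qquad \frac{E''(0)}2\le\frac\mu2\sum_{i\text{ odd}}x_i\sum_{k\text{ even}}x_k\le\frac\mu2E'(0)^2.\tag{6}$$

The frequency response is described by the real matrix

$$N(\omega)=\Lambda(r_2)J(\omega x_m)\cdots J(\omega x_1)\Lambda(r_1),\qquad\det N=1.$$

Since $C(jy)=j\operatorname{diag}(1,-j)\,J(y)\operatorname{diag}(1,j)$, we have $4|E(j\omega)|^2=(N_{11}+N_{22})^2+(N_{12}-N_{21})^2=\sum N_{ik}^2+2$. In terms of the spectral norm,

$$|E(j\omega)|=\cosh\log\|N(\omega)\|.\tag{7}$$

The next lemma is the all-pole case of Darlington's synthesis [10]. A proof is included to fix the normalization.

*Lemma 2:* A filter of order $n$ is admissible if and only if its $E$ is the polynomial of a ladder with $n$ positive elements.

*Proof:* Consider a ladder, and let $\operatorname{Re}s\ge0$. If $q/p$ has positive real part, so does $p/(xsp+q)$. Applying this to the successive factors in (5) shows that $E(s)\ne0$. By (7) and the maximum principle for $1/E$, we get $|E(s)|\ge1$, and Lemma 1 applies.

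Conversely, let the filter be admissible, and write $p^*(s)=p(-s)$. Spectral factorization gives a real polynomial $F$, with the same leading term as $E$, such that $EE^*-FF^*=1$. Put $p=E+F$ and $q=E-F$. Since $|F/E|<1$ in the right half plane,

$$p/q\text{ is positive real},\qquad \deg q<\deg p,\qquad pq^*+qp^*=2.$$

A pole of a positive real function at infinity is simple and has a positive coefficient, and removing it leaves a positive real function. Hence $\deg q=\deg p-1$ and $p=xsq+\tilde q$, where $x>0$, $\deg\tilde q\le\deg q$, and $\tilde q/q$ is positive real. Moreover, $q\tilde q^*+\tilde qq^*=2$. This forces $\tilde q\neq0$, and also $\deg\tilde q<\deg q$ unless $q$ is constant.

The step can thus be repeated with $(q,\tilde q)$. After $n$ steps,

$$2E=\mathbf 1^{\mathsf T}C(x_ns)\cdots C(x_1s)(p_0,q_0)^{\mathsf T},\qquad p_0q_0=1,\quad p_0+q_0=2M.$$

So $q_0\in\{\mu,1/\mu\}$ and $(p_0,q_0)^{\mathsf T}=\Lambda(q_0^2)\mathbf 1$. Take $r_2=q_0$ for even $n$ and $r_2=1/q_0$ for odd $n$. Insert $\Lambda(r_2)\Lambda(1/r_2)$ after $\mathbf 1^{\mathsf T}$, and move the second factor to the right by $\Lambda(1/r)C(y)=C(ry)\Lambda(r)$. This gives (5), with rescaled elements and $r_1=q_0$. ∎

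## 3. ORDER AND BANDWIDTH CONSTRAINTS OF DISTURBANCE OBSERVER

By (6), maximizing the bandwidth is the same as minimizing the sum of the ladder elements. Sections 3.1–3.4 treat the nominal minimum-phase loop. Section 3.5 adds time-delay and right half plane (RHP) zeros.

### 3.1. Prescribed High-Frequency Gain

Since $Q(s)\sim g_0/s^n$ at high frequency, the simplest noise specification fixes $n$ and $g_0$. Cohn's equal-element argument [11] is exact in this case.

*Theorem 1:* Let $\mu_n=\mu$ for even $n$ and $\mu_n=1$ for odd $n$. Every admissible filter of order $n$ satisfies

$$b\le\frac{2\kappa}{n}\left(\frac{\mu_ng_0}{2\kappa}\right)^{1/n}.\tag{8}$$

For each $g_0>0$, exactly one filter gives equality. Its ladder has equal elements and $r_1=1/\mu$.

*Proof:* Comparing leading coefficients and using the arithmetic-geometric mean inequality gives

$$\frac{\kappa}{g_0}=\frac{x_1\cdots x_n}{2\sqrt{r_1r_2}}\le\frac{\mu_n}2\left(\frac{2\kappa}{nb}\right)^n.$$

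Equality holds exactly when the elements are equal and, for even $n$, $r_1=r_2=1/\mu$. For odd $n$, transposing (5) shows that both choices of terminations give the same filter. ∎

### 3.2. Prescribed Stopband

Different orders can be compared only under a common noise specification. Let us require

$$|Q(j\omega)|\le\delta\qquad\text{for all }\omega\ge\omega_\gamma.\tag{9}$$

For $v\ge0$, define

$$\varphi_e(v)=\frac{\sinh v}{\mu},\qquad \varphi_o(v)=\sqrt{\max\{\cosh^2v-M^2,\,0\}}.$$

Let $\varphi_m$ be $\varphi_e$ for even $m$ and $\varphi_o$ for odd $m$. For $h>\log\mu$, put

$$\ell_m(h)=\min_{\substack{u,v\ge0\\(m-1)u+v=h}}\big[(m-1)\cosh u+\varphi_m(v)\big],\qquad \Theta_n(h)=\min_{1\le m\le n}\ell_m(h).\tag{10}$$

Each $\ell_m$ is a minimum over a single scalar. Since $\ell_m\ge m-1$, the minimum $\Theta_\infty$ is also attained.

*Lemma 3:* Let $h>\log\mu$.

(a) For every $m\geq1$, there is a ladder with $m$ positive elements such that $E'(0)=\ell_m(h)$ and $|E(j\omega)|\ge\cosh h$ for all $\omega\ge1$.

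(b) Every ladder with at most $n$ elements and $|E(j)|\ge\cosh h$ has $E'(0)\ge\Theta_n(h)$.

(c) If $m\ge3$ is odd and $\ell_m(h)=\Theta_\infty(h)$, then $\ell_m(h)$ has a minimizing pair with $u>0$ and $v>\log\mu$.

*Proof:* Let $N_0(x)=\Lambda(r_2)J(x)\Lambda(r_1)$. Summing the squares of its entries gives

$$\cosh^2\log\|N_0(x)\|=\frac{x^2+(r_1+r_2)^2}{4r_1r_2}.\tag{11}$$

For $\xi=\Lambda(r_1)^{-1}(1,-\rho)^{\mathsf T}$, define the Rayleigh quotient

$$f(x,\rho)=\frac{\|N_0(x)\xi\|^2}{\|\xi\|^2}=\frac{r_1}{r_2}\,\frac{(x+\rho)^2+r_2^2}{\rho^2+r_1^2}.$$

The vector $N(\omega)\xi$ equals $\Lambda(r_2)(y_m,y_{m-1})^{\mathsf T}$, where $y_{-1}=-\rho$, $y_0=1$ and $y_k=\omega x_ky_{k-1}-y_{k-2}$. If $y_1,\dots,y_{m-1}\ne0$, the ratios $t_k=y_k/y_{k-1}$ satisfy

$$t_1=\omega x_1+\rho,\qquad t_k=\omega x_k-\frac1{t_{k-1}},\qquad \frac{\|N(\omega)\xi\|^2}{\|\xi\|^2}=(t_1\cdots t_{m-1})^2f(t_m-\rho,\rho).\tag{12}$$

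*Part (a).* Take a minimizing pair $(u,v)$ in (10). Put $r_1=1/\mu$ and $x=2\varphi_m(v)$. Then $r_2\ge r_1$, and (11) gives $\|N_0(x)\|\ge e^v$.

If $x=0$, the function $f(x,\cdot)$ attains its maximum $\|N_0(x)\|^2$ at $\rho=0$. If $x>0$, it does so at the positive root of

$$x\rho^2+(x^2+r_2^2-r_1^2)\rho-xr_1^2=0.$$

In both cases $0\le\rho<r_1$. For $m=1$, take $x_1=x$, which is positive since $h>\log\mu$. For $m\ge2$, take

$$x_1=e^u-\rho,\qquad x_2=\dots=x_{m-1}=2\cosh u,\qquad x_m=x+\rho+e^{-u}.\tag{13}$$

These elements are positive, and their sum is $2\ell_m(h)$.

At $\omega=1$, we have $t_1=\dots=t_{m-1}=e^u$ and $t_m=x+\rho\ge0$. By induction on $k$, each $t_k$ is nondecreasing for $\omega\ge1$. So (12) gives $\|N(\omega)\|\ge e^{(m-1)u+v}=e^h$ for $\omega\geq1$, and (7) proves (a).

*Part (b).* Among ladders with at most $n$ elements and $\|N(1)\|\ge e^h$, one minimizes $\sum x_k$, by compactness. After its zero elements are removed, it has $m\le n$ positive elements. Here $m\ge1$, because $\cosh h>M$.

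Choose unit vectors with $\eta^{\mathsf T}N(1)\xi=\|N(1)\|$, and start the recurrence from $(y_0,y_{-1})^{\mathsf T}=\Lambda(r_1)\xi$. The quantity $\eta^{\mathsf T}N(1)\xi$ is affine in $x_k$, and its slope has the factor $y_{k-1}$. If this factor vanished, $x_k$ could be lowered without losing feasibility. Hence $y_0,\dots,y_{m-1}\ne0$. After $\xi$ is rescaled so that $y_0=1$, formula (12) applies with $\omega=1$.

Put $x=t_m-\rho$. The variables $(\rho,t_1,\dots,t_{m-1},x)$ determine the elements through (12), and small changes of them keep the elements positive. Our point is therefore a local solution of

$$\text{minimize }\ x+\sum_{k<m}\Big(t_k+\frac1{t_k}\Big)\quad\text{subject to}\quad \frac12\log f(x,\rho)+\sum_{k<m}\log|t_k|\ge h.\tag{14}$$

The constraint is active and $x+\rho>0$, since otherwise $x$ could be lowered. Thus the derivative of the constraint with respect to $x$ is

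$$\zeta=\frac{x+\rho}{(x+\rho)^2+r_2^2}>0.$$

The variable $\rho$ does not occur in the cost. It must be a local maximizer of $f(x,\cdot)$, since otherwise a small change would make the constraint inactive. A local maximum of a Rayleigh quotient is global. Hence $f(x,\rho)=\|N_0(x)\|^2=e^{2v}$ for some $v\ge0$.

Stationarity in $\rho$ reads

$$\frac{\rho}{\rho^2+r_1^2}=\zeta,\tag{15}$$

so $\rho>0$. The inequality $f(x,\rho)\ge f(x,-\rho)$ now gives $x\ge0$. By (11), $x\ge2\varphi_m(v)$.

Define $u>0$ by $2\sinh u=1/\zeta$. The Lagrange conditions of (14) are $t_k-1/t_k=2\sinh u$ for $k<m$. Each of these $t_k$ is therefore $e^u$ or $-e^{-u}$. The first is positive, since $t_1=x_1+\rho$. If $t_{k-1}=e^u$ and $t_k=-e^{-u}$, then $x_k=0$, which is excluded. So all of them equal $e^u$, and

$$h=(m-1)u+v,\qquad E'(0)=(m-1)\cosh u+\frac x2\ge\ell_m(h).$$

*Part (c).* Under the hypothesis, the ladder of (a) is a minimizer with $m$ positive elements. The proof of (b) applies to it and produces a minimizing pair with $u>0$. Since $r_1\ne r_2$, equation (15) excludes $x=0$. Then (11) gives $v>\log\mu$. ∎

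Parts (a) and (b) hold, with the same proof, for $M=\mu=1$. This is the equally terminated ladder of [11].

*Theorem 2:* Let $0<\delta<\kappa/(M+d)$, and define $h_\pm>0$ by $\cosh h_\pm=\kappa/\delta\pm d$. For $1\le n\le\infty$, let $B_n$ be the supremum of $b$ over the admissible filters of order at most $n$ that satisfy (9). Then

$$\frac{\kappa\,\omega_\gamma}{\Theta_n(h_+)}\le B_n\le\frac{\kappa\,\omega_\gamma}{\Theta_n(h_-)}.\tag{16}$$

The lower bound is the bandwidth of the filter built in Lemma 3(a), with $h=h_+$, with $m$ attaining $\Theta_n(h_+)$, and with $s$ replaced by $s/\omega_\gamma$. In case (T), the two bounds coincide and this filter is optimal. In case (S), their ratio is $1+O(\delta)$ as $\delta\to0$, uniformly in $n$.

*Proof:* Scale the frequency so that $\omega_\gamma=1$. The inequality $|Q|\le\delta$ is equivalent to $|E-d|\ge\kappa/\delta$. It implies $|E|\ge\cosh h_-$, and it follows from $|E|\ge\cosh h_+$. The assumption on $\delta$ gives $h_->\log\mu$. Since $E'(0)=\kappa/b$, Lemmas 2 and 3 give (16).

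For $m\ge2$, increasing $u$ in (10) shows that $\ell_m(h_+)\le e^{h_+-h_-}\ell_m(h_-)$, where $h_+-h_-=O(\delta)$. For $m=1$, the ratio $\varphi_o(h_+)/\varphi_o(h_-)$ is also $1+O(\delta)$. ∎

The bounds (16) also hold if the order must be exactly $n$, for example to make the filtered plant inverse proper. Indeed, multiplying $E$ by a power of $1+\varepsilon s$ does not decrease $|E|$ in the right half plane, and it changes $b$ arbitrarily little for small $\varepsilon>0$.

For even $m$ and $v>0$, the design is especially simple. In this case $\rho=e^{-v}/\mu$, and (10) and (13) become

$$\mu\sinh u=\cosh v,\qquad (m-1)u+v=h,\qquad x_1=x_m=\cosh u+\frac{\sinh v}{\mu}.\tag{17}$$

All other elements equal $2\cosh u$, and both terminations equal $1/\mu$.

### 3.3. The Best Order

Let $u_*=1.19967\ldots$ be the positive root of $u\tanh u=1$. The Laplace limit is

$$\lambda=\max_{u\ge0}\frac{u}{\cosh u}=\frac{u_*}{\cosh u_*}=0.66274\ldots$$

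Put

$$v_*=\operatorname{arcosh}\frac\mu\lambda,\qquad K=\varphi_e(v_*)-\frac{v_*}\lambda,\qquad \nu(h)=1+\frac{h-v_*}{u_*}.$$

*Theorem 3:* For every $M>1$,

$$\Theta_\infty(h)=\frac h\lambda+K+O(1/h)\quad(h\to\infty),\qquad B_\infty=\frac{\lambda\,\kappa\,\omega_\gamma}{\log(1/\delta)+O(1)}\quad(\delta\to0).\tag{18}$$

For all sufficiently large $h$, every order $m$ that attains $\Theta_\infty(h)$ satisfies

$$m\text{ is even}\qquad\text{and}\qquad|m-\nu(h)|<2.\tag{19}$$

If $M\ge1.3$, then (19) holds as soon as $\sinh h>M+1/\mu$.

*Proof:* *Step 1: even orders.* For real $p>0$, let

$$\tilde\ell(p)=\min_{0\le v\le h}\Big[p\cosh\frac{h-v}{p}+\varphi_e(v)\Big].$$

Thus $\ell_m=\tilde\ell(m-1)$ for even $m$. The bracket is jointly convex in $(p,v)$, so $\tilde\ell$ is convex. We have $\cosh u\ge u/\lambda$, with equality only at $u_*$. The function $\varphi_e(v)-v/\lambda$ decreases strictly on $[0,v_*]$ and has its unique minimum $K$ at $v_*$. Hence $\tilde\ell(p)\ge h/\lambda+K$.

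If $h>v_*$, equality holds only for $p=\nu-1$. By convexity, a best even order satisfies $|m-\nu|<2$.

If $h\le v_*$, the same facts give $\varphi_e(h)<\tilde\ell(p)\le\varphi_e(h)+p$. The convex function $\tilde\ell$ is then strictly increasing, and the best even order is $2$. Since $h-v_*>-\log(2/\lambda)>-u_*$, we have $0<\nu\le1$. So again $|m-\nu|<2$.

For large $h$, choose an even $m$ with $|m-\nu|\le1$, and take $v=v_*$. Then $u=u_*+O(1/h)$, so $\cosh u-u/\lambda=O(h^{-2})$. This gives $\ell_m(h)=h/\lambda+K+O(1/h)$.

*Step 2: properties of $\varphi_o$.* Let $v>\log\mu$ and $y=\varphi_o(v)^2$. Then

$$\varphi_o'=\frac{\sinh v\cosh v}{\varphi_o},\qquad (\varphi_o')^2=y+2M^2-1+\frac{M^2(M^2-1)}{y}\ge\mu^2.\tag{20}$$

The expression for $(\varphi_o')^2$ has a negative derivative in $y$ when $y<(\mu^2-\mu^{-2})/4$. Also, $\varphi_o\le\varphi_e$ is equivalent to $y\le(1-\mu^{-2})/4$. Therefore

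$$\varphi_o(v)\le\varphi_e(v)\quad\Longrightarrow\quad\varphi_o''(v)<0\ \text{ and }\ \varphi_o'(v)\ge\mu\cosh v>\mu M.\tag{21}$$

*Step 3: odd orders for large $h$.* Let $K_o$ be the minimum of $\varphi_o(v)-v/\lambda$ over $v\geq0$. It is attained at some $v_0\ge\log\mu$. Every odd $m$ has $\ell_m(h)\ge h/\lambda+K_o$.

If $v_0>\log\mu$, then $\varphi_o''(v_0)\ge0$. By (21), $\varphi_o(v_0)>\varphi_e(v_0)$, so $K_o>K$. If $v_0=\log\mu$, then

$$K\le\varphi_e(v_0+1)-\frac{v_0+1}\lambda<\frac e2-\frac1\lambda+K_o<K_o.$$

In both cases, odd orders are not optimal for large $h$. Together with Step 1, this proves (19) for large $h$ and the first formula in (18). The second follows from (16), since $h_\pm=\log(1/\delta)+O(1)$.

*Step 4: the case $M\ge1.3$.* Here $\mu>2.13$. Suppose that an odd $m\ge3$ is optimal. The pair in Lemma 3(c) is an interior minimizer, so $\sinh u=\varphi_o'(v)\ge\mu$. By convexity of $\cosh$,

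$$\ell_k(h)\le\sum_{i<k}\cosh u_i+\varphi_k(v)\qquad\text{whenever }u_i\ge0,\quad\sum_{i<k} u_i+v=h.$$

Assume first that $\varphi_o(v)>\varphi_e(v)$. Since $\cosh u>2.35$, the number $w=\cosh(u/3)$ exceeds $9/8$. Hence

$$2\cosh u-3\cosh(2u/3)=8w^3-6w^2-6w+3>0.$$

Replacing two copies of $u$ by three copies of $2u/3$ gives $\ell_{m+1}<\ell_m$.

Otherwise, (21) gives $\cosh u>\mu M>1+\sqrt3$, and so $4\cosh(u/2)<2\cosh u$. Replacing two copies of $u$ by four copies of $u/2$ gives $\ell_{m+2}<\ell_m$. Both cases contradict optimality.

It remains to exclude $m=1$ when $\sinh h>M+1/\mu$. The minimum defining $\ell_2$ is then interior, and $\ell_2^2=1+2\mu^{-1}\sinh h-\mu^{-2}$. Thus $\ell_1^2-\ell_2^2=(\sinh h-1/\mu)^2-M^2>0$. ∎

With $h=h_+$, statement (19) leaves at most two candidates for the order of the best design in Theorem 2. That design is exactly optimal in case (T), and optimal within a factor $1+O(\delta)$ in case (S). For small $\delta$, the number $\nu$ grows by one per $20u_*/\log10\approx10.4$ dB of required attenuation.

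### 3.4. Performance Criterion

The criterion of [1] is $|S(j\omega)|\le\alpha$ on $[0,\omega_\beta]$. To relate it to $b$, write $D(j\omega)=X(\omega)+jY(\omega)$. The Hermite–Biehler theorem [14] states that the zeros of $X$ and $Y$ are real, simple and interlacing. Thus

$$X=\prod_{k\text{ odd}}\Big(1-\frac{\omega^2}{\omega_k^2}\Big),\qquad Y=\frac\omega b\prod_{k\text{ even}}\Big(1-\frac{\omega^2}{\omega_k^2}\Big),$$

where $0<\omega_1<\dots<\omega_{n-1}$ and $\omega_k=\infty$ for $k\ge n$. Comparing factors gives

$$Y/X\ge\omega/b\ \text{ on }(0,\omega_1),\qquad X\le1\ \text{ and }\ 0<Y\le\omega/b\ \text{ on }(0,\omega_2).\tag{22}$$

*Theorem 4:* Let $c=\mu\kappa/2$, $0<\alpha<1$ and $c\alpha^2<1$. For an admissible filter of any order, let $\omega_\beta$ be the largest frequency such that $|S(j\omega)|\le\alpha$ on $[0,\omega_\beta]$. Then

$$\frac{1-c\alpha^2}{\sqrt{1+c^2\alpha^2}}\le\frac{\omega_\beta}{\alpha b}\le\frac1{\sqrt{1-\alpha^2}}.\tag{23}$$

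*Proof:* On $[0,\omega_\beta]$, the inequality $|1-Q|\le\alpha$ gives $|\arg D|\le\arcsin\alpha$. Hence $\omega_\beta<\omega_1$, and (22) gives the upper bound.

For the lower bound, let $z=\omega/b\le\alpha$. By (6), $\sum_{k\text{ odd}}\omega_k^{-2}=D''(0)/2\le c/b^2$. Thus $\omega<\omega_1$ and $1-cz^2\le X\le1$. By (22),

$$|S|^2=\frac{(1-X)^2+Y^2}{X^2+Y^2}\le\frac{z^2(1+c^2\alpha^2)}{(1-c\alpha^2)^2}.$$

This is at most $\alpha^2$ whenever $z/\alpha$ is at most the left side of (23). ∎

Equations (18) and (23), in case (S), prove (2). The result is the same whether $\delta$ bounds $|Q|$ or $|L|$, since either bound implies the other with $\delta/(1-\delta)$ in place of $\delta$.

### 3.5. Plant with Time-Delay and RHP Zeros

Let the plant differ from its minimum-phase nominal model by the factor

$$A(s)=e^{-\tau s}\prod_{k=1}^{l}\frac{z_k-s}{z_k+s},\qquad\tau\ge0,\quad z_k>0.$$

Its phase lag $\vartheta(\omega)=\tau\omega+2\sum_k\arctan(\omega/z_k)$ is nondecreasing and concave for $\omega\geq0$. Let us say that $Q$ *tolerates* $A$ if, for every $\theta\in[0,1]$, the loop $L=A(\theta s)Q/(1-Q)$ is stable in closed loop and $\|(1+L)^{-1}\|_\infty\le M$. For a pure delay, this covers all delays in $[0,\tau]$.

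*Theorem 5:* Let $H(R)=\frac12\big((1-M^{-2})R+R^{-1}\big)$. There is a filter (3) with bandwidth $b$ that tolerates $A$ if and only if

$$\vartheta(bR)\le\arcsin H(R)\qquad\text{for all }R\in I=\Big(\frac M{M+1},\frac M{M-1}\Big).\tag{24}$$

In that case, the first order filter $b/(s+b)$ tolerates $A$.

*Proof:* For $R>0$, the inequality $H(R)<1$ holds exactly on $I$. If $D(j\omega)-1=-Re^{-j\chi}$, then $|1+L(j\omega)|\ge1/M$ is equivalent to

$$\cos\big(\chi-\vartheta(\theta\omega)\big)\le H(R).\tag{25}$$

Suppose that $Q$ tolerates $A$. If $\omega_2<\infty$, then $D(j\omega_2)<0$, and the sensitivity bound at $\theta=0$ gives $|D(j\omega_2)-1|\ge M/(M-1)$. If $\omega_2=\infty$, then $|D-1|$ is unbounded on $(0,\omega_2)$. In both cases, every $R\in I$ occurs at some $\omega\in(0,\omega_2)$. There, (22) gives $0<\chi\le\pi/2$ and $bR\sin\chi\le\omega$.

Let $\chi_0=\arccos H(R)>0$. As $\theta$ runs from $0$ to $1$, the angle in (25) starts positive and cannot enter $(-\chi_0,\chi_0)$. Hence $\vartheta(\omega)\le\chi-\chi_0$. By concavity,

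$$\vartheta(bR)\le\frac{\vartheta(bR\sin\chi)}{\sin\chi}\le\frac{\chi-\chi_0}{\sin\chi}\le\frac\pi2-\chi_0,$$

which is (24).

Conversely, the first order filter has $\chi=\pi/2$ and $\omega=bR$. So (24) implies (25) at every frequency and for every $\theta$. In particular, $s+bA(\theta s)$ has no zero on the imaginary axis. Any RHP zero of it lies in $|s|\le b$, and there is none at $\theta=0$. By the argument principle, there is none for any $\theta\in[0,1]$. ∎

Table 1 collects the results.

Table 1: Limits of a DOB with an all-pole LPF

| Specification | Largest bandwidth | Design |
|---|---|---|
| (S) or (T), with $n$ and $g_0$ fixed | (8), exact | Equal elements |
| (T) and stopband (9) | (16), exact | Ladder (13) |
| (S) and stopband (9) | (16), within $1+O(\delta)$ | Ladder (13) |
| Sensitivity bound over a range of lag | (24), exact | First order |

## 4. NUMERICAL EXAMPLE

### 4.1. Minimum-Phase Plant

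Let us take case (S), with $M=\sqrt2$, $\delta=0.01$ and $\omega_\gamma=100$ rad/s. Then $h_+\approx4.962$ and $\nu(h_+)\approx3.50$. By Theorem 3, the best design has order two or four. Table 2 evaluates (16), with the bounds rounded outward.

Table 2: Bounds on the largest bandwidth, in rad/s

| Order at most | 1 | 2 | 3 | 4 or any higher order |
|---|---|---|---|---|
| Achieved | 0.99 | 9.12 | 9.18 | 11.69 |
| Upper bound | 1.02 | 9.23 | 9.25 | 11.75 |

The third order adds almost nothing to the second, whereas the fourth adds about 28%. Equation (17) gives $x_1=x_4\approx2.814$ and $x_2=x_3\approx3.230$. With $\bar s=s/100$, the filter is

$$Q\approx\frac1{1+8.548\,\bar s+47.61\,\bar s^2+41.53\,\bar s^3+141.1\,\bar s^4}.$$

For comparison, the binomial filter $(1+s/(nb))^{-n}$ satisfies (9) only if $b\le\omega_\gamma/(n\sqrt{\delta^{-2/n}-1})$. This is less than 8.74 rad/s for every $n$.

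### 4.2. Comments on Conservatism

For $\alpha=0.1$ in this example, Theorem 4 places the largest possible $\omega_\beta$ between 1.15 and 1.19 rad/s. The bound (1) allows more than 13 rad/s. By (18) and (23), the ratio between (1) and the true limit grows without bound as $\delta\to0$.

Theorems 1–4 concern the nominal inner loop. Their upper bounds remain valid when the specifications are imposed on a family of plants containing the nominal one, but they need not then be attained. Filters with zeros and the design of the outer loop are not covered.

## 5. CONCLUSION

An all-pole DOB filter with a bounded sensitivity or co-sensitivity peak is equivalent to an LC ladder, and its bandwidth is inversely proportional to the sum of the ladder elements. Minimizing this sum under a stopband constraint gives the largest bandwidth of each order, exactly for a co-sensitivity bound and within $1+O(\delta)$ for a sensitivity bound. The best design has a finite order, which is even and close to $\log(1/\delta)/1.2$ when $\delta$ is small. If the only requirement is a sensitivity bound over a range of delay or real RHP zeros starting from zero lag, the first order is already optimal.

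**REFERENCES**

[1] Sariyildiz, E., and Ohnishi, K., 2014, "A Guide to Design Disturbance Observer," ASME J. Dyn. Syst. Meas. Control, 136(2); arXiv:1912.06331.

[2] Ohnishi, K., Shibata, M., and Murakami, T., 1996, "Motion Control for Advanced Mechatronics," IEEE/ASME Trans. Mechatronics, 1(1), pp. 56–67.

[3] Sariyildiz, E., Oboe, R., and Ohnishi, K., 2019, "Disturbance Observer-based Robust Control and Its Applications: 35th Anniversary Overview," arXiv:1902.09032.

[4] Shim, H., and Jo, N. H., 2009, "An Almost Necessary and Sufficient Condition for Robust Stability of Closed-Loop Systems with Disturbance Observer," Automatica, 45(1), pp. 296–299.

[5] Wang, C.-C., and Tomizuka, M., 2004, "Design of Robustly Stable Disturbance Observers Based on Closed Loop Consideration Using $H_\infty$ Optimization and Its Applications to Motion Control Systems," Proc. American Control Conference.

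[6] Wang, X., 2020, "Frequency Response Data-Driven Disturbance Observer Design by Convex Optimization," Ph.D. dissertation, The University of Tokyo.

[7] Nagamune, R., and Blomqvist, A., 2005, "Sensitivity Shaping with Degree Constraint by Nonlinear Least-Squares Optimization," Automatica, 41(7).

[8] Kim, H., and Chen, W.-H., 2026, "Finite Global $H_\infty$ Optimization of the Q-Filter Time Constant for Nominal-Response Recovery in SISO Disturbance Observers under Parametric Plant Uncertainty," arXiv:2611.01385.

[9] Gulgonul, S., 2026, "Analytical PI Tuning for Second-Order Plants with Monotonic Response and Minimum Settling Time," arXiv:2604.21294.

[10] Darlington, S., 1939, "Synthesis of Reactance 4-Poles Which Produce Prescribed Insertion Loss Characteristics," J. Math. and Phys., 18, pp. 257–353.

[11] Cohn, S. B., 1959, "Dissipation Loss in Multiple-Coupled-Resonator Filters," Proc. IRE, 47(8), pp. 1342–1348.

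[12] Matthaei, G. L., Young, L., and Jones, E. M. T., 1963, *Design of Microwave Filters, Impedance-Matching Networks, and Coupling Structures*, Stanford Research Institute.

[13] "Physical Transport, Information and Resource Limits: An Operational Theory of Causality, Quantum Scattering and Photonic Realizability," 2026, arXiv:2612.15710.

[14] Gantmacher, F. R., 1959, *The Theory of Matrices*, Vol. II, Chelsea, Chap. XV.
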